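# Optimal accuracy of memory-limited quantum models of the uniform renewal process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum models of a stochastic process can be more accurate than classical models with the same memory dimension $d$. A standard test case is the uniform renewal process, whose gaps take $N$ equally likely values. Here we determine how large its quantum advantage is in two regimes. For $2\le d<N$ with $d\ln d\le N$, the least Kullback–Leibler distortion per tick has order $1$ for unifilar classical models, $1/\sqrt d$ for general hidden Markov models, and $1/(d\ln d)$ for quantum models. For $d=N-1$, the classical optimum has order $1/N$, while the quantum optimum is $4^{-N}$ up to polynomial factors. Unitary models attain both quantum rates, and mixed memory states cannot improve them. Neither rate is attained by a sequence of nonnegative tick amplitudes.

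## Introduction

A predictive model must carry information from the past into the future. Quantum memories can do this more economically than classical ones [1, 2]. When the memory is too small for exact prediction, the relevant question is how much accuracy is lost.

Yang *et al.* [3] showed that quantum models can lose less. Their non-Markovian example, which they also ran on quantum hardware, is the uniform renewal process $\mathcal U_N$. For $N\le5$, they trained quantum models that beat a lower bound on unifilar classical models. This left open how the advantage scales, whether it survives against non-unifilar models, and how far the quantum models can be improved.

Related work supplies compression methods. Elliott [4] fits waiting-time amplitudes by sums of exponentials and compares them numerically with fitted classical models. Tensor-network truncation comes with upper bounds on fidelity divergence rates [5, 6]. These results do not determine an optimum over all models. Universal limits are known for the variance of a clock's waiting time [7–10], but they do not constrain $\mathcal U_N$, whose waiting time is broad.

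Here we ask: *what is the best accuracy that any model of a given dimension can achieve on this process?* We prove matching bounds for small memory and for nearly full memory. The costly feature is the deadline, since the process always ticks within $N$ steps. A quantum model can enforce this deadline more sharply by letting its errors fall mainly on the phase of its amplitude, which the output statistics do not reveal.

## Results

**Models and distortion –** A renewal process emits $1$ (a tick) or $0$ at each step. The numbers of zeros between successive ticks are independent, with a common *gap law* $p$ on $\{0,\dots,N-1\}$. We call $p$ *$\Lambda$-regular* if, within this range,

$$\Lambda^{-1}\le Np_k\le\Lambda,\qquad |p_{k+1}-p_k|\le\Lambda/N^2 .$$

The process $\mathcal U_N$ has $p_k=1/N$ and is $1$-regular.

A *general quantum model* is a pair of completely positive maps $\Phi_0,\Phi_1$ whose sum preserves trace, together with an arbitrary encoding of pasts into density matrices. There are three special cases.

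- A *unitary model*, as in [3], has pure memory states and $\Phi_x(\rho)=A_x\rho A_x^\dagger$.
- A *hidden Markov model* (HMM) has diagonal memory states and acts by nonnegative transition matrices.
- A *unifilar classical model* is an HMM that assigns one state to each past, and whose next state is fixed by its current state and output.

Following [3], the distortion of a model $\hat P$ of a process $P$ is

$$D_e=\liminf_{L\to\infty}\frac1L\,\mathbb E_{\overleftarrow x}\,D_{\rm KL}\big(P(X_{0:L}|\overleftarrow x)\,\big\|\,\hat P(X_{0:L}|\overleftarrow x)\big).$$

We use natural logarithms and report the distortion per tick, $\Delta=\mu D_e$, where $\mu=\sum_k(k+1)p_k$. Write $\Delta_G,\Delta_Q,\Delta_H,\Delta_C$ for its infimum over general quantum, unitary, hidden Markov and unifilar classical models of dimension at most $d$. Then $\Delta_G\le\Delta_Q$ and $\Delta_G\le\Delta_H\le\Delta_C$.

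Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $\Lambda$.

**Small memory –** For every $\Lambda$-regular gap law, if $2\le d<N$ and $d\ln d\le N$, then

$$\Delta_C\asymp1,\qquad \Delta_H\asymp\frac1{\sqrt d},\qquad \Delta_Q\asymp\Delta_G\asymp\frac1{d\ln d}.\tag{1}$$

This is Theorem 1 of Appendix D. Once $N$ is large enough in terms of $d$, an HMM therefore needs of order $(d\ln d)^2$ states to match the best $d$-dimensional quantum model.

**Nearly full memory –** For $\mathcal U_N$ with $N\ge3$ and $d=N-1$,

$$\Delta_C\asymp\Delta_H\asymp\frac1N,\qquad \frac{c\,4^{-N}}{N^3}\le\Delta_G\le\Delta_Q\le\frac{144\cdot4^{-N}}{N}.\tag{2}$$

If $d=N-m$ with $m\to\infty$ and $m/N\to0$, then $\Delta_H\ge c/N$, whereas

$$\Delta_Q=m^{-(1+o(1))N/m},\qquad \Delta_G=m^{-(1+o(1))N/m}.\tag{3}$$

This is Theorem 2 of Appendix E. Removing one state costs every classical model order $1/N$. Removing any $o(N)$ dimensions costs the best quantum model less than every inverse power of $N$.

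**An optimal quantum model –** A square-summable sum $(f_k)$ of $d$ geometric sequences defines a $d$-dimensional unitary model with gap probabilities proportional to $|f_k|^2$ [4]. Box 1 gives a sequence that attains the rate in Eq. (1).

> **Box 1: Quantum model for a regular gap law.**
>
> **Inputs:** the gap law $p$ and a sufficiently large dimension $d$.
>
> **Output:** tick amplitudes $(f_k)_{k\ge0}$.
>
> 1. Set $n=\lfloor(d-1)/4\rfloor$, $\gamma=\frac18\ln n$, $\Omega=n\gamma$ and $s_k=(N-k-\frac12)/N$.
> 2. Let $\alpha$ interpolate linearly the values $\alpha(s_k)=\sqrt{Np_k}$, $0\le k<N$, and be constant beyond these points. Set $\alpha_0=\alpha(0)$ and $\theta(s)=\frac\pi2\min(1,20\gamma s)$.
> 3. Draw $u_j$ uniformly from $[\frac{j-1}n,\frac jn]$, independently for $j=1,\dots,n$, and set
> $$\xi(s)=\frac2{\pi n}\sum_{j=1}^n\frac{\sin(\Omega u_j^2s)}{u_j}.$$
> 4. Let $v$ be the continuous function of period $10$ that vanishes on $[-8,0]$, equals $\alpha(s)e^{i\theta(s)-\gamma s}-\alpha_0$ on $[0,1]$, and is linear on $[1,2]$. Let $v_n$ be a best uniform trigonometric approximation to $v$ of degree $n$.
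> 5. Return $f_k=f(s_k)$, where $f(s)=e^{\gamma s}\big[\alpha_0(\tfrac12+\xi(s))+v_n(s)\big]$.

The model spreads $O(d)$ frequencies over a band of width about $d\ln d$. This resolves the deadline sharply but creates noise at other times. After the deadline, damping removes the noise. Well before it, the noise is real and the signal is imaginary, so the probabilities change only at second order.

**Phases are necessary –** Phases can reduce the memory needed for exact modelling [11], and Ref. [4] notes this freedom for renewal processes. Here they change the rate. For $\mathcal U_N$, every $d$-dimensional amplitude sequence with $f_k\ge0$ for $k<N$ has

$$\Delta\ge\frac1{\pi^2}\Big(\frac1{d+1}-\frac1{N+1}\Big)\tag{4}$$

by Lemma 4. Phases thus gain a logarithmic factor in Eq. (1) and an exponential factor in Eq. (2).

## Discussion

The advantage observed in [3] grows without bound and persists against all hidden Markov models. In the regimes above, the unitary models used there are also sufficient: general quantum models have the same optimal rates. The classical and quantum exponents in Eq. (1) recall the quadratic advantage of quantum clocks [8, 9], with a further logarithmic gain from the phases.

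Our bounds do not match between the two regimes, for example when $d=N/2$. We have not found the exponential rate for fixed $m\ge2$, or the leading constants in Eq. (1). Whether gradient-based training finds the required phases is also open.

## Methods

**Quantum lower bounds –** We compare the memory at one time with the event of ticking a given time later. The deadline makes the resulting matrix nearly triangular, with a large diagonal. A random factorisation gives a matrix of rank at most $d$ with the same shape, and a determinant estimate then forces late ticks (Appendix B).

**Classical lower bound –** A hidden path that ends just before a sharp deadline uses each state in few time windows, on average. After loop erasure, its duration therefore contains an independent fluctuation of order $N/\sqrt d$, which blurs the deadline (Appendix D). We borrow the Poisson description of erased loops [12] and the integration by parts used in Stein's method [13]. The variance estimate is a local analogue of the Aldous–Shepp bound [7].

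**Cited results –** We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Besides textbook inequalities, we use three theorems.

- *Jackson* [14]. A function of period $10$ with Lipschitz constant $L$ is uniformly within $O(L/n)$ of a trigonometric polynomial of that period and degree $n$.
- *Adamjan–Arov–Krein* [15]. A compact Hankel operator $H$ on $\ell^2$ is within operator-norm distance $\sigma_{d+1}(H)$ of a Hankel operator of rank at most $d$.
- *Kahane* [16]. For every sufficiently large $r$, some polynomial of degree $r-1$ with unimodular coefficients has modulus at least $\sqrt r/2$ on the whole unit circle.

## Appendix A: Reduction to one gap

Let $K$ be the number of zeros that a model in state $\rho$ emits before its next tick. Its law $q=q^\rho$ is $q_k=\operatorname{tr}\Phi_1\Phi_0^k(\rho)$, with any missing mass placed at $\infty$. We write $\varepsilon=D_{\rm KL}(p\|q)$.

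**Lemma 1.** *Every model has $\Delta\ge\inf_\rho D_{\rm KL}(p\|q^\rho)$, where $\rho$ ranges over its possible states after a tick. If the model resets to a fixed state after each tick, and encodes each past as the state reached since the last tick, then $\Delta=D_{\rm KL}(p\|q)$.*

*Proof.* The chain rule writes the divergence over $L$ symbols as a sum of nonnegative one-symbol divergences. Group these by gaps. Conditional on the history up to a tick, the next group has expectation $D_{\rm KL}(p\|q^\rho)$, where $\rho$ is the model's conditional state. Every tick among the first $L-N$ symbols is followed by a complete group, and the expected number of such ticks is $(L-N)/\mu$. For a resetting model with finite divergence, the remaining terms have a total that is bounded independently of $L$. ∎

**Lemma 2.** *For every set $I$ of gaps, $\big(\sqrt{p(I)}-\sqrt{q(I)}\big)^2\le\varepsilon$. In particular,*

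$$\tfrac12p(I)-\varepsilon\le q(I)\le2p(I)+2\varepsilon,\qquad q(K\ge N)\le\varepsilon.\tag{5}$$

*If $q$ is proportional to a summable nonnegative sequence $w$, then*

$$\varepsilon\le\sum_{k<N}\frac{(w_k-p_k)^2}{w_k}+\sum_{k\ge N}w_k.\tag{6}$$

*Proof.* Jensen's inequality gives

$$\varepsilon\ge-2\ln\sum_k\sqrt{p_kq_k}\ge\|\sqrt p-\sqrt q\|_2^2,$$

and the triangle inequality gives the first claim. For Eq. (6), write $\varepsilon=\sum p_k\ln(p_k/w_k)+\ln\sum w_k$ and apply $\ln x\le x-1$ to each logarithm. ∎

The next lemma is the standard shift realisation; compare [4].

**Lemma 3.** *Let $0\ne f\in\ell^2$, and suppose that the left shifts of $f$ span a space of dimension at most $d$. Then a resetting unitary model of dimension at most $d$ has $q_k=|f_k|^2/\|f\|^2$.*

*Proof.* Take that span as the memory space. Let $A_0$ be the left shift and let $A_1g=g_0f/\|f\|$. Completeness is the identity $\|A_0g\|^2+|g_0|^2=\|g\|^2$. ∎

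**Lemma 4.** *For $\mathcal U_N$ and $d<N$, a model from Lemma 3 with $f_k\ge0$ for $k<N$ obeys Eq. (4).*

*Proof.* Normalise $f$. The proof of Lemma 2 gives $\varepsilon\ge\|f-\sqrt p\|^2$. Hence the $N\times N$ matrices $(f_{s+t})$ and $(\sqrt{p_{s+t}})$ have squared Frobenius distance at most $N\varepsilon$.

The first matrix has rank at most $d$. The second is $N^{-1/2}$ times the all-ones triangular matrix with its rows reversed, so its singular values are

$$\Big(2\sqrt N\sin\frac{(2j-1)\pi}{4N+2}\Big)^{-1}\ge\frac{\sqrt N}{\pi j}.$$

The Eckart–Young theorem gives $\varepsilon\ge\pi^{-2}\sum_{j=d+1}^Nj^{-2}$. ∎

## Appendix B: A limit on every quantum model

**Lemma 5.** *Let $T$ be an $M\times M$ lower-triangular matrix, $0<m<M$ and $0<x\le1$. Put $F=\sum_{t\ge s}x^{t-s}|T_{ts}|^2$. Then*

$$\prod_{i\le M-m}\sigma_i(T)^2\le\binom Mm x^{-m(M-m)}(F/M)^{M-m}.$$

*Proof.* Let $\tilde T_{ts}=x^{(t-s)/2}T_{ts}$. In a minor of order $M-m$, the sum of the row indices exceeds the sum of the column indices by at most $m(M-m)$. Each squared minor of $T$ is therefore at most $x^{-m(M-m)}$ times that of $\tilde T$, in modulus.

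By Cauchy–Binet, the sum of these squared moduli is the elementary symmetric polynomial of degree $M-m$ in the squared singular values. For $T$, this is at least the stated product. For $\tilde T$, Maclaurin's inequality bounds it by $\binom Mm(F/M)^{M-m}$. ∎

**Lemma 6.** *Let $q$ be a gap law of a general quantum model of dimension at most $d$. Let $b\ge1$ be an integer with $M=\lfloor N/b\rfloor>d$, and put $m=M-d$. Define*

$$a_j=q\big([N-(j+1)b,\,N-jb)\big),\qquad\tau=q(K\ge N).$$

*If $a_0>0$, then for $0<x\le1$,*

$$\tau\ge\frac{m^2}{eM^2}\,a_0\left(\frac{a_0x^m}{\sum_{j=0}^{M-1}x^ja_j}\right)^{d/m}.\tag{7}$$

*Proof.* For $0\le s,t<M$, let $X_s=\Phi_0^{sb}(\rho)$. Let $Y_t$ be the positive operator that gives the probability of a gap in $[N-(t+1)b,N-tb)$. Then

$$\operatorname{tr}Y_tX_s=a_{t-s}\quad(s\le t),\qquad\sum_{s>t}\operatorname{tr}Y_tX_s\le\tau.$$

Take a full singular value decomposition $Y_t^{1/2}X_t^{1/2}=\sum_i\sigma_{ti}|l_{ti}\rangle\langle r_{ti}|$. With independent uniform phases $z_{ti}$, set

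$$u_t=Y_t^{1/2}\sum_iz_{ti}l_{ti},\qquad v_t=X_t^{1/2}\sum_iz_{ti}r_{ti}.$$

Then $\langle u_t,v_t\rangle=\sum_i\sigma_{ti}\ge\sqrt{a_0}$. Shrink $u_t$ by a deterministic factor to obtain equality.

The matrix $G_{ts}=\langle u_t,v_s\rangle$ has rank at most $d$. For $s\ne t$, independence gives $\mathbb E|G_{ts}|^2\le\operatorname{tr}Y_tX_s$. Split $G=T+Z$ into its lower-triangular and strictly upper-triangular parts. With $F$ as in Lemma 5,

$$\mathbb EF\le M\sum_jx^ja_j,\qquad\mathbb E\|Z\|_F^2\le M\tau.$$

The rank bound gives $\sum_{i>d}\sigma_i(T)^2\le\|Z\|_F^2$. By Lemma 5 and the arithmetic–geometric mean inequality,

$$a_0^M=|\det T|^2\le(eM/m)^m\,x^{-md}\,(F/M)^d\,\big(\|Z\|_F^2/m\big)^m.$$

Take $M$th roots and then expectations. Hölder's inequality, with $d/M+m/M=1$, lets us replace $F$ and $\|Z\|_F^2$ by their expectations. Rearranging gives Eq. (7). ∎

**Lemma 7.** *If $p$ is $\Lambda$-regular, $2\le d<N$ and $d\ln d\le N$, then $\Delta_G\ge c/(d\ln d)$.*

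*Proof.* Put $M_0=\max(d+1,\lceil d\ln d\rceil)\le N$ and $b=\lfloor N/M_0\rfloor\ge N/(2M_0)$. In Lemma 6 we then have $M\ge M_0$, $m/M\ge1/4$ and $d/m\le4/\ln d$.

We may assume $\varepsilon\le1/(8\Lambda M_0)$. Equation (5) then gives $a_0\ge1/(8\Lambda M_0)$. Since $M_0\le d^2$, it follows that $a_0^{d/m}\ge c$. Equation (7) with $x=1$ gives $\varepsilon\ge\tau\ge c/M_0$. Now apply Lemma 1. ∎

## Appendix C: Accuracy of the model in Box 1

**Lemma 8.** *If $p$ is $\Lambda$-regular and $d\ge2$, then $\Delta_Q\le C/(d\ln d)$.*

*Proof.* The memoryless model with $w_k=e^{-k/N}/N$ has distortion $O(1)$ by Eq. (6). We may therefore assume that $d$ is large in terms of $\Lambda$.

The sequence in Box 1 is a combination of at most $4n+1\le d$ geometric sequences, all with ratios of modulus $e^{-\gamma/N}$. Lemma 3 applies. It suffices to show that the right side of Eq. (6), with $w_k=|f_k|^2/N$, has expectation $O(1/(n\gamma))$.

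*The mean and the noise.* Substituting $t=\Omega u^2s$ gives

$$\mathbb E\xi(s)=\frac1\pi\int_0^{\Omega s}\frac{\sin t}t\,dt .$$

For $s\ne0$, the standard bounds on the sine integral give

$$\tfrac12+\xi(s)=\mathbf 1_{s>0}+\zeta(s)+\nu(s),\qquad|\zeta(s)|\le\min\Big(\frac12,\frac1{\Omega|s|}\Big),$$

where $\zeta$ is deterministic and $\nu=\xi-\mathbb E\xi$.

The function $u\mapsto\sin(\Omega u^2s)/u$ is bounded by $1/u$, and its derivative is bounded by $3\Omega|s|$. Put $y=\gamma|s|/n$. The $j$th of the independent centred summands of $\nu(s)$ is then bounded by $2\min(y,1/(j-1))$, with $1/0=\infty$. The squares of these bounds sum to at most $8y+4y^2$. Hence

$$|\nu(s)|\le2\gamma|s|,\qquad\mathbb E\nu(s)^2\le8y+4y^2,\qquad\mathbb E\nu(s)^4\le3(8y+4y^2)^2.\tag{8}$$

The function $v$ is bounded and has Lipschitz constant $O(\gamma)$, so Jackson's theorem gives $\|v-v_n\|_\infty=O(\gamma/n)$. Define $\kappa=\gamma n^{-7/8}$ and the real function $r=\alpha_0e^{\gamma s}(\zeta+\nu)$. Then

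$$f(s)=\begin{cases}\alpha(s)e^{i\theta(s)}+r(s)+O(\kappa),&0<s\le1,\\ r(s)+O(\kappa),&-8\le s<0,\\ r(s)+O(e^{\gamma s}),&s<-8.\end{cases}$$

Let $s_*=1/(20\gamma)$. We bound $N$ times the $k$th summand of Eq. (6) in three ranges of $s=s_k$.

*Well before the deadline: $s_*\le s\le1$.* Here $f=i\alpha+r+O(\kappa)$. Since $r$ is real, $|f|\ge\alpha/2$ and $\big||f|^2-\alpha^2\big|\le C(r^2+\kappa)$. The term is at most $C(r^4+\kappa^2)$. By Eq. (8),

$$\mathbb Er^4\le Ce^{4\gamma}\big(n^{-4}+\gamma^2n^{-2}\big)\le C\gamma^2n^{-3/2}.$$

*Just before the deadline: $0<s<s_*$.* Here $|r|\le\alpha_0e^{1/20}(\frac12+\frac1{10})<0.64\,\alpha_0$, and $\alpha(s)=\alpha_0+O(1/\gamma)$. Thus $\alpha_0/4\le|f|\le C$, and the term is at most $C(r^2+\kappa^2)$.

*After the deadline: $s<0$.* The term is $|f|^2$. It is at most $C(r^2+\kappa^2)$ for $s\ge-8$, and at most $C(r^2+e^{2\gamma s})$ otherwise.

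*Summation.* The points $s_k$ are half-integer multiples of $1/N$. So for any decreasing $g\ge0$,

$$\frac1N\sum_kg(|s_k|)\le4\int_0^\infty g(s)\,ds.\tag{9}$$

For $s<s_*$, Eq. (8) gives

$$\mathbb Er(s)^2\le C\min\big(1,(\Omega s)^{-2}\big)+\frac Cn e^{-\gamma|s|}.$$

By Eq. (9), these terms contribute $O(1/\Omega+1/(n\gamma))=O(1/(n\gamma))$.

For $s<-8$ we have $e^{2\gamma s}\le n^{-3/2}e^{-\gamma|s|/2}$, so those terms contribute $O(n^{-3/2})$. There are $9N$ points $s_k$ in $[-8,1]$, so the terms $r^4$ and $\kappa^2$ contribute $O(\gamma^2n^{-3/2})$. The expected total is $O(1/(n\gamma))$, and some choice of the $u_j$ does at least this well. ∎

## Appendix D: Classical models with small memory

For an HMM, let $Z_0,\dots,Z_K$ be the hidden states during one gap. We write $\mathbb P_i$ for probabilities when $Z_0=i$. In lower bounds we may assume that $K$ is finite. Indeed, any state from which no tick is reachable can be made to tick at once, and this decreases no $q_k$ with $k$ finite.

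**Lemma 9.** *There is a constant $C_0=C_0(\Lambda)$ such that $\Delta_H\ge c/\sqrt d$ whenever $p$ is $\Lambda$-regular and $N\ge C_0d$.*

*Proof.* We choose $\delta>0$ small in terms of $\Lambda$. The constants $c,C$ in this proof do not depend on $\delta$. Assume $N\ge\delta^{-8}d$, and put

$$b=\lfloor\delta^5N/\sqrt d\rfloor,\quad\beta=b/N,\quad J=\delta b,\quad\sigma=b/\delta^2,\quad E=\{N-b\le K<N\}.$$

Note that $b\ge\delta^{-3}/2$. Suppose, for a contradiction, that $\varepsilon\le\delta\beta$. By Eq. (5),

$$c\beta\le\mathbb P(E)\le C\beta,\qquad\mathbb P(K\ge N)\le\delta\beta,\qquad\mathbb P(K\in I)\le C|I|/N\tag{10}$$

for every interval $I$ of length $|I|\ge J$.

*Step 1: paths in $E$ use few states per time window.* Define

$$g_i(s)=\mathbb P_i(N-b\le s+K<N),\qquad h_i(s)=\mathbb P_i(s+K\ge N).$$

Call $(i,s)$ *good* if $g_i(s)>h_i(s)$. Stop the chain at the first pair $(Z_s,s)$ that is not good. From there, a late tick is at least as likely as $E$. Hence

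$$\mathbb P(E,\ \text{some visited pair is not good})\le\mathbb P(K\ge N)\le\delta\beta.$$

Divide time into windows $I_j=[jb,(j+1)b)$. Let $v_i$ be the largest probability of visiting $i$ during any one window, and let $g_i^*=\max_sg_i(s)$. Apply the Markov property at the first visit to $i$ in a maximising window. It shows that $v_ig_i^*$ is at most the probability that $K$ lies in some fixed interval of length $2b$. So $v_ig_i^*\le C\beta$.

Suppose that $s_1<\dots<s_r$ are good times for $i$, spaced at least $b$ apart. The events defining $g_i(s_1),\dots,g_i(s_{r-1})$ are disjoint, and each implies $s_r+K\ge N$. Therefore

$$\sum_{l\le r}g_i(s_l)\le g_i(s_r)+h_i(s_r)\le2g_i^*.$$

Treating even and odd windows separately, we obtain

$$\sum_j\ \max_{s\in I_j,\ (i,s)\text{ good}}g_i(s)\le4g_i^*,$$

where an empty maximum is zero.

Let $R$ count the pairs $(i,j)$ for which state $i$ is visited during $I_j$. The Markov property at the first such visit gives

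$$\mathbb E[R;\ E,\ \text{all visited pairs good}]\le\sum_i4v_ig_i^*\le Cd\beta.$$

Consequently $\mathbb P(E,\,R>d/\delta)\le C\delta\beta$.

*Step 2: the duration contains many small independent jumps.* Mark each transition independently with probability $\rho=1/(\delta^2b)<1$. The marks cut the path into segments. In each segment, retain the first state, erase the loop up to its last visit in that segment, and repeat from the next state. Call the retained states, with their division into segments, the *skeleton*. Let $\ell$ be their number.

Given the skeleton, the erased loops are independent. To see this, note that the loop at a retained state $i$ can be any unmarked path from $i$ to $i$ that avoids the earlier retained states of its segment. The weight of the marked path is a product over these choices.

Let $F(z)$ be the generating function of the first returns permitted in one such loop. It has nonnegative coefficients, $F(0)=0$ and $F(1)<1$. The length of the loop has generating function $(1-F(1))/(1-F(z))$. It is therefore compound Poisson, with jump intensities given by the coefficients of $-\ln(1-F(z))$. By convexity, for $0<z<1$,

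$$\frac{zF'(z)}{1-F(z)}\le\frac z{1-z}.$$

Enlarge the probability space so that each loop length is the sum of its jumps. Given the skeleton, we then have independent Poisson variables $\Pi_y$, with means $\lambda_y$, such that

$$K=\ell-1+\sum_{y\ge1}y\Pi_y,\qquad\sum_yy\lambda_yz^y\le\frac{\ell z}{1-z}.$$

Taking $z=Y/(Y+1)$ gives, for every $Y>0$,

$$\sum_{y\le Y}y\lambda_y\le e\ell Y.\tag{11}$$

Define the following event, which depends only on the skeleton:

$$G=\Big\{\ell\le d/\delta^4,\ \ \sum_{y\le J}y\lambda_y\ge N/4\Big\}.$$

We claim that $\mathbb P(E\setminus G)\le C\delta\beta$. Fix a path in $E$ with $R\le d/\delta$, and average over its marks.

- A state visited in a window is retained there at most once per segment meeting that window. So $\mathbb E\ell\le R(1+\rho b)\le2d/\delta^3$, and $\ell>d/\delta^4$ has probability at most $2\delta$.
- A given time point lies in a segment of more than $J$ points with probability at most $2(1-\rho)^{\lfloor J/2\rfloor}\le2e^{-1/(3\delta)}\le\delta$. So such segments contain more than $N/4$ points in total with probability at most $4\delta$.

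Every jump in a shorter segment has size at most $J$. Outside these two exceptions, therefore,

$$\sum_{y\le J}y\Pi_y\ge N-b-\frac N4-\frac d{\delta^4}\ge\frac N2.$$

If the conditional mean of this sum is below $N/4$, its conditional variance is below $JN/4$. By Chebyshev's inequality, it then reaches $N/2$ with probability at most $4J/N=4\delta\beta$. Together with Step 1 and $\mathbb P(E)\le C\beta$, this proves the claim.

On $G$, apply Eq. (11) with $Y=\delta^4N/(8ed)$. It gives $\sum_{Y<y\le J}y\lambda_y\ge N/8$, and hence

$$\sum_{y\le J}y^2\lambda_y\ge\frac{\delta^4N^2}{64ed}\ge\sigma^2.$$

*Step 3: these jumps blur the deadline.* On $G$, thin the jumps of size at most $J$ to a subcollection whose intensities satisfy $\sum y^2\lambda'_y=\sigma^2$. Let $X$ be its centred sum, and write $K=W+X$. The variable $W$ is determined by the skeleton and the other jumps. Conditional on these,

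$$\mathbb EX=0,\qquad\mathbb EX^2=\sigma^2,\qquad\mathbb EX^4\le3\sigma^4+J^2\sigma^2\le4\sigma^4.$$

Let $\chi(t)=\max(0,\,b-|t-N|)$. A Poisson variable of mean $\lambda$ satisfies $\mathbb E[(\Pi-\lambda)\psi(\Pi)]=\lambda\,\mathbb E[\psi(\Pi+1)-\psi(\Pi)]$. Thus

$$\mathbb E[X\chi(K);G]=\mathbb E\Big[\sum_yy\lambda'_y\big(\chi(K+y)-\chi(K)\big);G\Big].$$

The difference in brackets equals $y$ if $N-b\le K\le N-J$. It is nonnegative for smaller $K$, and at least $-y$ for larger $K$. By Eq. (10) and Step 2,

$$\mathbb E[X\chi(K);G]\ge\sigma^2\big(\mathbb P(E\cap G)-2\mathbb P(K>N-J)\big)\ge(c-C\delta)\sigma^2\beta.\tag{12}$$

For an interval $I$ of length $\sigma$, Chebyshev's inequality and Eq. (10) give

$$\mathbb P(G,\,W\in I)\le\tfrac43\,\mathbb P\big(K\in I+[-2\sigma,2\sigma]\big)\le C\sigma/N.$$

If $j\sigma\le|W-N|<(j+1)\sigma$ and $|K-N|\le b$, then $|X|\ge(j-1)\sigma$. By the moment bounds, the conditional expectation of $X^2\mathbf 1_{|X|\ge(j-1)\sigma}$ is at most $C\sigma^2/(1+j)^2$. Summing over $j\ge0$ gives

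$$\mathbb E[X^2;\ G,\ |K-N|\le b]\le C\sigma^3/N.$$

By Cauchy–Schwarz,

$$\mathbb E[X\chi(K);G]\le b\sqrt{C\sigma^3/N}\sqrt{Cb/N}=C\delta\sigma^2\beta.$$

For small $\delta$ this contradicts Eq. (12). Hence $\varepsilon>\delta\beta\ge\delta^6/(2\sqrt d)$, and Lemma 1 completes the proof. ∎

**Lemma 10.** *If $p$ is $\Lambda$-regular and $2\le d<N$, then $\Delta_H\le C/\sqrt d$.*

*Proof.* We use the usual discrete Erlang mixture. Put $D=d-1$. Let $\varphi:[0,1]\to[\Lambda^{-1},\Lambda]$ be $\Lambda$-Lipschitz with $\varphi(k/N)=Np_k$ for $k<N$.

The chain has states $0,\dots,D$ and moves down with probability $D/N$ at each step. A move down from $0$ emits a tick and restarts the chain at $j$ with probability proportional to $\varphi(j/D)$. Its gap law is proportional to

$$w_k=N^{-1}\,\mathbb E[\varphi(B_k/D);\,B_k\le D],\qquad B_k\sim\mathrm{Bin}(k,D/N).$$

Put $t=k/N$. Since $D$ is a median of $B_N$, we have $Nw_k\ge1/(2\Lambda)$ for $t<1$. In that range $B_k/D$ has mean $t$ and variance at most $1/D$, so

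$$N|w_k-p_k|\le\frac C{\sqrt D}+C\min\Big(1,\frac1{D(1-t)^2}\Big).$$

For $t\ge1$, the Chernoff bound gives $Nw_k\le\Lambda e^{-D(t-1)^2/(2t)}$. Equation (6) now gives $\varepsilon\le C(D^{-1/2}+N^{-1})$. ∎

**Lemma 11.** *If $p$ is $\Lambda$-regular and $N\ge4d$, then $\Delta_C\ge c$.*

*Proof.* While a unifilar model emits zeros, its state becomes periodic after $a$ steps, with a period $r$ such that $a+r\le d$. Put $S(k)=q(K\ge k)$. For every multiple $u$ of $r$, we have $S(a+u)^2=S(a)S(a+2u)$.

Choose the least such $u$ with $a+2u\ge N$. Then $a+u\le N/2+d\le3N/4$. Equation (5) gives

$$\frac1{8\Lambda}-\varepsilon\le S(a+u)\le\sqrt{S(N)}\le\sqrt\varepsilon,$$

so $\varepsilon\ge c$. ∎

**Theorem 1.** *Equation (1) holds for every $\Lambda$-regular gap law whenever $2\le d<N$ and $d\ln d\le N$.*

*Proof.* The quantum bounds are Lemmas 7 and 8. The classical upper bounds come from Lemma 10 and the memoryless model in the proof of Lemma 8.

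If $\ln d\ge\max(C_0,4)$, the classical lower bounds are Lemmas 9 and 11. For smaller $d$, Lemma 7 gives $\Delta_C\ge\Delta_H\ge\Delta_G\ge c$. ∎

## Appendix E: Nearly full memory

In this appendix $p$ is uniform and $m=N-d\ge1$.

**Lemma 12.** *For every $d<N$, $\Delta_H\ge c/N$.*

*Proof.* Suppose that $\varepsilon\le\delta/N$ for a small absolute constant $\delta$. By Eq. (5), every $q_k$ is at most $3/N$, $q_{N-1}\ge(\frac12-\delta)/N$, and $q(K\ge N)\le\delta/N$.

Put $a_i(s)=\mathbb P(K\ge s,\,Z_s=i)$, $b_i(t)=\mathbb P_i(K=t)$ and $\eta=1/24$. For $0\le s<N$, call $(i,s)$ *sharp* if

$$\sum_{t>N-1-s}b_i(t)\le\eta\,b_i(N-1-s)\qquad\text{and}\qquad\sum_{s'>s}a_i(s')\le\eta\,a_i(s).$$

Consider the paths with $K=N-1$ on which the first condition fails somewhere. Cut at the first failure, and replace the ending by all longer endings from the same state. This gives paths with $K\ge N$, whose total probability is at least $\eta$ times that of the original paths. No path is counted twice, because it determines its first failure.

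For the second condition, cut at the last failure and replace the beginning by all longer beginnings that reach the same state. Again the cut is determined by the new path: one tests $(Z_{K-t},N-1-t)$ for $t=0,1,\dots$.

Each kind of failure thus has probability at most $\delta/(\eta N)$. Let $E$ be the event that $K=N-1$ and all visited pairs are sharp. For small $\delta$, we have $\mathbb P(E)\ge1/(4N)$.

On $E$, a state with at most one sharp time is visited at most once. If $i$ has sharp times $s_1<\dots<s_r$ with $r\ge2$, then

$$a_i(s_j)\,b_i(N-1-s_j)\le\eta^{r-1}a_i(s_1)\,b_i(N-1-s_r)\le3\eta^{r-1}/N.$$

The last step uses $a_i(s)b_i(t)\le q_{s+t}$. The expected number of visits to $i$, given $E$, is therefore at most $12r\eta^{r-1}\le1$. Every path in $E$ makes $N$ visits in total, so $N\le d$, a contradiction. ∎

For a power series $u(z)=\sum u_kz^k$, let $T(u)$ be the $N\times N$ lower-triangular matrix $(u_{t-s})$. These matrices satisfy $T(uv)=T(u)T(v)$.

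**Lemma 13.** *Suppose that $|u_k|=1$ for $k<N$, and that $\sigma=\sigma_{d+1}(T(u))\le1/2$. Then $\Delta_Q\le9\sigma^2/N$.*

*Proof.* Put $f_k=u_{N-1-k}$ for $k<N$, and $f_k=0$ otherwise. The Hankel operator $(f_{s+t})$ is $T(u)$ with its rows reversed, padded by zeros.

The Adamjan–Arov–Krein theorem gives a Hankel operator $(g_{s+t})$ of rank at most $d$ within distance $\sigma$. Its columns are the shifts of $g$, and comparing first columns gives $\|f-g\|\le\sigma$. In particular $|g_k|\ge1/2$ for $k<N$. Apply Lemma 3 to $g$. With $w_k=|g_k|^2/N$, the $k$th summand of Eq. (6) is at most $9|g_k-f_k|^2/N$. ∎

**Lemma 14.** *If $m\to\infty$ and $m/N\to0$, there are unimodular $u_0,\dots,u_{N-1}$ with $\sigma_{d+1}(T(u))^2\le m^{-(1-o(1))N/m}$.*

*Proof.* Fix $0<\eta<1$. Put $h=\lceil(1+\eta)m\rceil$, $r=\lceil\eta^2m\rceil$ and $n=h+r$, so that eventually $n<N$. We take $u_0=\dots=u_{h-1}=1$, which gives $\det T(u)=1$. Define

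$$L(j)=\ln\prod_{i\le N-j}\sigma_i(T(u))^2=\ln\prod_{i\le j}\sigma_i\big(T(u)^{-1}\big)^2.$$

The function $L$ is concave, so

$$-\ln\sigma_{d+1}(T(u))^2=L(m)-L(m-1)\ge\frac{L(n)-L(m)}{n-m}.\tag{13}$$

*Upper bound on $L(m)$.* The series $v=(1-z)u$ has $v_0=1$, $v_k=0$ for $0<k<h$, and $|v_k|\le2$. Also $T(u)^{-1}=T(v)^{-1}T(1-z)$, with $\|T(1-z)\|\le2$ and $\det T(v)=1$.

Apply Lemma 5 to $T(v)$ with $x=h^{-1/h}$. For $h\ge4$ we have $1-x\ge1/h$, so $F/N\le1+4x^h/(1-x)\le5$. For every choice of the remaining phases,

$$L(m)\le m\ln4+N\ln10+\frac{mN\ln h}h=\frac{1+o(1)}{1+\eta}\,N\ln m.$$

*Lower bound on $L(n)$.* Let $g$ be Kahane's polynomial of degree $r-1$, and put

$$P(z)=1+z+\dots+z^{h-1}+e^{i\phi}z^hg(z).$$

Write $\mathcal M(P)$ for the geometric mean of $|P|$ on the unit circle. The average of $\ln|a+e^{i\phi}b|$ over $\phi$ is $\ln\max(|a|,|b|)$. Hence some $\phi$ gives $\mathcal M(P)\ge\sqrt r/2$.

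We now use Szegő's bound on Gram determinants. For every monic polynomial $Q$,

$$\|PQ\|_2\ge\mathcal M(PQ)\ge\mathcal M(P).$$

By Gram–Schmidt, the Gram determinant of $P,zP,\dots,z^{N-n-1}P$ is therefore at least $(r/4)^{N-n}$. These polynomials are the first $N-n$ columns of $T(P)$.

Replace the zero coefficients of $P$ in degrees $n,\dots,N-1$ by independent uniform phases. By Cauchy–Binet, the Gram determinant of those columns is a sum of squared moduli of polynomials in the new coefficients. Its expectation is thus at least its value when they are zero. It is also at most $e^{L(n)}$. So some unimodular $u$ has

$$L(n)\ge(N-n)\ln(r/4)=(1-o(1))N\ln m.$$

Substituting both bounds into Eq. (13) gives

$$-\ln\sigma_{d+1}(T(u))^2\ge\frac{1-o(1)}{(1+\eta)^2}\cdot\frac{N\ln m}m.$$

Since $\eta$ is arbitrary, the lemma follows. ∎

**Theorem 2.** *For $\mathcal U_N$, Eq. (2) holds when $N\ge3$ and $d=N-1$. Equation (3) holds when $d=N-m$, $m\to\infty$ and $m/N\to0$.*

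*Proof.* The classical lower bound is Lemma 12. For $d=N-1$, merge the last two states of the exact counter into one state that ticks with probability $1/2$. Then $q_k=1/N$ for $k\le N-2$ and $q_{N-1}=1/(2N)$. So $\Delta_C\le(\ln2)/N$.

For the quantum lower bounds, we show that every $1\le d<N$ satisfies

$$\Delta_G\ge\frac c{N^3}\left(\frac{m^m}{(m+1)^{m+1}}\right)^{d/m}.\tag{14}$$

We may assume $\varepsilon\le N^{-3}$. Lemma 2 then gives $(1-1/N)^2\le Nq_k\le(1+1/N)^2$ for $k<N$. Apply Lemma 6 with $b=1$ and $x=m/(m+1)$. The bracket in Eq. (7) is at least

$$\Big(\frac{N-1}{N+1}\Big)^2x^m(1-x).$$

The first factor, raised to the power $d/m\le N$, is bounded below by a constant. This proves Eq. (14).

For $m=1$, Eq. (14) is the lower bound in Eq. (2). When $m\to\infty$ and $m/N\to0$, we have $\ln N=o\big((N/m)\ln m\big)$, so it gives the lower bound in Eq. (3).

The upper bound in Eq. (3) follows from Lemmas 13 and 14. For $m=1$, use the familiar ill-conditioned triangular matrix given by

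$$u(z)=\frac{1-2z}{1-z}=1-z-z^2-\cdots.$$

The coefficient of $z^{N-1}$ in $1/u$ is $2^{N-2}$. Hence $\sigma_N(T(u))\le2^{2-N}$, and Lemma 13 gives $\Delta_Q\le144\cdot4^{-N}/N$. ∎
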